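# A one-inequality proof of Fuchs' theorem on sparse representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real matrix with unit-norm columns and mutual coherence $M$, and let $b=Ax_o$, where $x_o$ has fewer than $\frac12(1+1/M)$ non-zero components. Fuchs proved that $x_o$ is the unique sparsest solution of $Ax=b$ and its unique solution of least $\ell_1$ norm. He also proved that $\ell_1$-penalized least squares recovers the support and signs of $x_o$ for an explicit range of small penalties.

We derive these statements, with the same bound and the same range, from one elementary inequality and the theorem of Pythagoras. The proof uses no dual vector, no subgradient and no estimate of an inverse matrix.

*Index terms*: Basis pursuit, Lasso, mutual coherence, orthogonal projection, sparse representations.

## 1 Introduction

Let $A$ be a real $(n,m)$ matrix, $m>n$, whose columns $a_j$ have unit Euclidean norm, and put $M=\max_{i\ne j}|a_i^Ta_j|$. Given $b=Ax_o$, one may try to retrieve a sparse $x_o$ by solving

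$$\min_x\|x\|_0\quad\text{subject to}\quad Ax=b,\tag{P$_0$}$$

where $\|x\|_0$ counts the non-zero components of $x$, or by solving the linear program

$$\min_x\|x\|_1\quad\text{subject to}\quad Ax=b.\tag{LP}$$

Following work on pairs of orthonormal bases [1, 2], Fuchs [3] showed that both problems have $x_o$ as their only solution whenever

$$\|x_o\|_0<\frac12\Big(1+\frac1M\Big).\tag{1}$$

He showed too that, under (1), the quadratic program (QP) of Section 2 returns the support and signs of $x_o$ when its parameter is small enough.

The part concerning (LP) and (P$_0$) was found independently by Donoho and Elad [4] and by Gribonval and Nielsen [5]. It has a very short proof, based on an estimate for vectors in the null space of $A$ (see also [6, Ch. 5]). As it stands, that proof says nothing about (QP), whose optimum does not solve $Ax=b$.

The proofs we know for (QP) take a second route [3, 7, 8, 9]. They control the inverse of a Gram matrix, deduce a bound on a dual vector or on the correlations of a residual, check the optimality conditions of the non-smooth criterion, and then establish uniqueness.

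Below we show that the second route can be dropped. The null space estimate needs only $\|x_o\|_0$ linear equations, and these hold whenever $Ax$ is replaced by its projection onto the span of the columns used by $x_o$. This replacement therefore lowers the $\ell_1$ norm, and by Pythagoras it cannot increase the residual. It only remains to complete a square. The whole proof consists of the Lemma of Section 3 and Theorems 1 and 2.

The computation in the Lemma is that of [4, 5], under a weaker hypothesis, and for (LP) alone our argument is theirs. The projection is borrowed from Tropp [10], who uses it to compare two exact representations of $b$. The conclusion of the Lemma is a form of his exact recovery condition. Our contribution is to obtain that conclusion directly from the null space computation and to apply it to every competitor in (QP). We are not aware of an earlier proof along these lines.

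## 2 The criterion

The quadratic program is

$$\min_x F(x),\qquad F(x)=\tfrac12\|Ax-b\|_2^2+h\|x\|_1,\qquad h>0.\tag{QP}$$

As in [3], it is said to *recover* $x_o$ if it has a unique optimum and this optimum has the same support and signs as $x_o$.

We leave aside the trivial case $x_o=0$. Let $S$ be the support of $x_o$ and $p$ its size, so that (1) reads $2pM<1+M$. We write $\bar x$ for the restriction of a vector $x$ to $S$, and $\bar A$ for the matrix of the columns $a_i$, $i\in S$. Finally, $s=\operatorname{sign}(\bar x_o)$.

## 3 Sparsity condition

Condition (1) enters only through the following inequality.

**Lemma:** Assume (1). If $y$ vanishes outside $S$, $x\neq y$ and $\bar A^TA(x-y)=0$, then $\|y\|_1<\|x\|_1$.

**Proof:** Put $w=x-y$. For $i\in S$, the equation $a_i^TAw=0$ gives $|w_i|\le M(\|w\|_1-|w_i|)$. Summing over $S$,

$$\|\bar w\|_1\le\frac{pM}{1+M}\,\|w\|_1 .\tag{2}$$

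Now $|x_i|\ge|y_i|-|w_i|$ on $S$ and $|x_i|=|w_i|$ outside $S$. Hence

$$\|x\|_1-\|y\|_1\ \ge\ \|w\|_1-2\|\bar w\|_1\ \ge\ \Big(1-\frac{2pM}{1+M}\Big)\|w\|_1\ >\ 0.\qquad\square\tag{3}$$

In particular $\bar A$ has full column rank. Otherwise some $y\neq0$ vanishing outside $S$ would satisfy $Ay=0$, and the Lemma with $x=0$ would give $\|y\|_1<0$.

## 4 Case of the quadratic program

Let $x_h$ be the vector that vanishes outside $S$ and satisfies

$$\bar x_h=\bar x_o-h(\bar A^T\bar A)^{-1}s .$$

Since $\bar x_o$ has no zero component, the values $h>0$ for which $\operatorname{sign}(\bar x_h)=s$ form a non-empty interval $]0,h_m[$. This is the range given in [3, Theorem 2].

**Theorem 1:** If (1) holds and $0<h<h_m$, then $x_h$ is the unique optimum of (QP). Thus (QP) recovers $x_o$.

**Proof:** Take any $x$. Let $y$ be the vector vanishing outside $S$ for which $Ay$ is the orthogonal projection of $Ax$ onto the range of $\bar A$. This range contains $b$, so $\|Ay-b\|_2\le\|Ax-b\|_2$ by Pythagoras. Also $\bar A^TA(x-y)=0$, so the Lemma yields

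$$F(x)>F(y)\quad\text{unless } x=y.\tag{4}$$

The quadratic $Q(z)=\frac12\|\bar A(z-\bar x_o)\|_2^2+h\,s^Tz$ is strictly convex and its gradient vanishes at $\bar x_h$. Since $\|y\|_1\ge s^T\bar y$ and $\|x_h\|_1=s^T\bar x_h$,

$$F(y)\ \ge\ Q(\bar y)\ \ge\ Q(\bar x_h)\ =\ F(x_h),\tag{5}$$

and the second inequality is strict unless $y=x_h$. By (4) and (5), $F(x)>F(x_h)$ unless $x=y=x_h$. $\square$

## 5 Case of the linear program

**Theorem 2:** If (1) holds, then $x_o$ is the unique optimum of both (LP) and (P$_0$).

**Proof:** If $Ax=b$ and $x\ne x_o$, the Lemma with $y=x_o$ gives $\|x_o\|_1<\|x\|_1$. If such an $x$ had at most $p$ non-zero components, it would satisfy (1) too, and exchanging the roles of $x$ and $x_o$ would give the opposite inequality. $\square$

This completes the proof of Fuchs' theorem.

## 6 Separability condition

Nothing above depends on this section, which is included to account for the intermediate results of [3]. The central one, Theorem 3 there, states that (1) implies a *separability condition* on the vector $d_o=\bar A(\bar A^T\bar A)^{-1}s$. It is another instance of the Lemma.

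**Theorem 3:** If (1) holds, then $|a_j^Td_o|<1$ for all $j\notin S$.

**Proof:** Let $x$ be the $j$-th coordinate vector and let $y$ be as in the proof of Theorem 1, so that $\bar y=(\bar A^T\bar A)^{-1}\bar A^Ta_j$. Then $|a_j^Td_o|=|s^T\bar y|\le\|y\|_1<\|x\|_1=1$. $\square$

Here (2) reads $(1+M)\|y\|_1\le pM(1+\|y\|_1)$. It thus gives the numerical bound $pM/(1+M-pM)$ that is obtained in [3] from a Neumann series.

**Remark:** Theorems 2 and 4 of [3] assume separability instead of (1), and do not require normalized columns. They follow by a standard argument (compare [11]). Suppose that $\bar A$ has full column rank and that some $d$ satisfies $\bar A^Td=s$ and $|a_j^Td|<1$ for $j\notin S$. Then

$$d^TAx\le\|x\|_1,\quad\text{strictly unless $x$ vanishes outside }S.\tag{6}$$

$\diamond$ If $Ax=b$, the left side of (6) is $\|x_o\|_1$, and equality forces $x=x_o$ by the rank assumption. So $x_o$ is the unique optimum of (LP).

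$\diamond$ Suppose $d=d_o$, and take $x$, $y$ as in the proof of Theorem 1. As $d_o$ lies in the range of $\bar A$, we have $s^T\bar y=d_o^TAy=d_o^TAx$. Pythagoras and (6) give $F(x)\ge Q(\bar y)$, strictly unless $x=y$. The last two steps of (5) then show that $x_h$ is the unique optimum of (QP) for $0<h<h_m$.

## 7 Conclusions

For unit-norm columns and under (1), a single inequality gives the rank of $\bar A$, the recovery of $x_o$ by (QP) for $0<h<h_m$, its recovery by (LP) and (P$_0$), and the separability condition. The quadratic program needs no estimate beyond the one already used for the linear program.

The same argument tolerates noise. Keep (1), let $b=Ax_o+e$, and put $\theta=1-2pM/(1+M)>0$. Take $x$, $y$ as in the proof of Theorem 1 and $w=x-y$. Since $Aw$ is orthogonal to $Ay-Ax_o$, expanding the square and using (3) gives

$$F(x)-F(y)\ \ge\ \tfrac12\|Aw\|_2^2-e^TAw+h\theta\|w\|_1\ \ge\ \big(h\theta-\|A^Te\|_\infty\big)\|w\|_1 .$$

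Every optimum of (QP) therefore vanishes outside $S$ as soon as $h\theta>\|A^Te\|_\infty$. This is the coherence form of a known result [9, Theorem 4.1], which is derived there from the analysis in [7].
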